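# EXTENDED NEWTON METHODS FOR NONCONVEX MULTIOBJECTIVE OPTIMIZATION: A KANTOROVICH-TYPE CRITERION WITHOUT POSITIVE DEFINITE HESSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kantorovich-type theorem of Wang, Hu, Yu, Li and Yang [SIAM J. Optim., 29 (2019), pp. 2388–2421] for the extended Newton method requires every objective to have a positive definite Hessian. We replace this requirement by a curvature bound at the initial point which involves only nearly critical weights and nearly nonincreasing directions. Under the same $L$-average Lipschitz condition, the threshold for the first step and the error bounds are unchanged, although all weighted Hessians may be indefinite. The steps are KKT points of the usual subproblem restricted to a ball, and the restriction stays inactive. At a critical point with Lipschitz Hessians, the limiting form of the curvature bound is necessary and sufficient for local convergence to Pareto optima that persists under small quadratic perturbations. We also show that the criterion guarantees unit steps for every Armijo parameter $\sigma\le 5/6$. For positive definite Hessians with condition number $\kappa$, we enlarge the convergence radius from order $\kappa^{-1}$ to the optimal order $\kappa^{-1/2}$.

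**Key words.** Multiobjective optimization; nonconvex problems; Newton method; majorizing function; $L$-average Lipschitz condition; second-order conditions

**AMS subject classifications.** Primary, 90C29, 90C30; Secondary, 65K05, 90C26

## 1. Introduction

Given an open set $U\subseteq\mathbb R^l$ and a map $F=(F_1,\dots,F_m)^T\in C^2(U,\mathbb R^m)$, we study the problem

$$\min_{x\in U}F(x).\tag{1.1}$$

The extended Newton method of Fliege, Graña Drummond and Svaiter [7] passes from $x$ to $x+s$, where $s$ solves

$$\min_{s\in\mathbb R^l}\ \max_{j=1,\dots,m}\ \nabla F_j(x)^Ts+\tfrac12s^T\nabla^2F_j(x)s.\tag{1.2}$$

Wang, Hu, Yu, Li and Yang [15] analyzed it by the majorizing function technique of X. H. Wang [16]. Their main result [15, Theorem 3.4] assumes an $L$-average Lipschitz condition for the Hessians and

$$\nabla^2F_j(x_0)\succeq a^{-1}I\quad\text{for all }j=1,\dots,m.\tag{1.3}$$

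It states that if the first step has length at most an explicit number $b_a$, then the iterates are majorized by a scalar Newton sequence. The convergence is quadratic when the inequality is strict.

For one objective, (1.3) corresponds to the usual second-order sufficient condition. For several objectives it is far more restrictive. It fails at every point of the standard Fonseca–Fleming test problem [8], for example. Related work retains the same restriction. The fast local rates of the trust-region method in [3], the safeguarded Newton methods in [10], the proximal Newton method in [4], the BFGS method in [11] and the cubic regularization method in [9] are all proved under convexity of the objectives near the limit. This is so even where the global analysis covers nonconvex problems. The recent complexity theory in [17] also concerns convex objectives.

In nonlinear programming, methods with quadratically constrained subproblems have been studied without convexity. Anitescu [1] obtained order $3/2$ under quadratic growth and the Mangasarian–Fromovitz condition. Fernández and Solodov [5] obtained quadratic convergence under linear independence, strict complementarity and second-order sufficiency. These are local results for an isolated solution. In (1.1) the solutions usually form a continuum, and the limit depends on the initial point.

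The aim of this paper is to remove (1.3) without losing anything in the constants. Two observations make this possible. A step that does not increase any quadratic model is nearly a nonincreasing direction for every objective. Also, the multiplier of a short Newton step nearly annihilates the gradients. Curvature is therefore needed only for such directions and such weights. Since (1.2) may now be unbounded below, we restrict it to a ball of radius $\delta$ and accept any KKT point with nonpositive value. The choice $\delta=+\infty$ gives the setting of [15]. The results are as follows.

- Theorem 3.3 is the semi-local criterion under the weaker curvature bound. It keeps the threshold $b_a$ and the majorizing sequence of [15]. Below the threshold, the quadratic estimate of [15] holds from the first iteration on. No linear independence, strict complementarity or uniqueness of multipliers is assumed.
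- Theorem 3.4 shows that the same criterion guarantees unit steps for every Armijo parameter $\sigma\le5/6$, and the value $5/6$ is sharp. The extra smallness condition of [15, Theorem 3.5] is thus unnecessary in this range.
- Theorem 3.5 estimates the convergence radius. For positive definite Hessians it replaces $b_a/(1+\kappa)$ in [15, Theorem 3.7] by $b_a/(1+\sqrt\kappa)$, where $\kappa$ is a condition number. The order in $\kappa$ is optimal.
- Theorem 3.7 shows that the limiting form of the curvature bound, which we call nondegeneracy, cannot be weakened if convergence to a local Pareto optimum is to survive small perturbations. Proposition 3.8 shows that, among convex problems, the rate also depends on it.
- Theorem 4.2 gives a globalized method which converges quadratically whenever it has a nondegenerate accumulation point with Lipschitz Hessians nearby. Proposition 4.4 shows that, for almost every linear perturbation of a $C^3$ bi-objective problem, every local Pareto optimum is nondegenerate.

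Nondegeneracy itself is a classical kind of condition. It is the multiobjective form of Robinson's second-order condition for all multipliers [12]; see Wan [13] for second-order conditions for Pareto optima. The majorizing scheme is that of [15, 16]. The new ingredient is Lemma 3.2. To our knowledge, Theorem 3.3 is the first Kantorovich-type theorem for the extended Newton method that allows indefinite Hessians.

Section 2 collects preliminaries. Section 3 contains the criterion, the radius and the necessity results. Section 4 gives applications.

## 2. Notation and preliminary results

Norms are Euclidean or the induced operator norms. We write $\mathbf B(x,r)$ and $\mathbf B[x,r]$ for open and closed balls, and $\mathbf\Delta_m$ for the standard simplex. For $\lambda\in\mathbf\Delta_m$, put $F_\lambda:=\sum_j\lambda_jF_j$. We say that $x_n\to\bar x$ quadratically if $\|x_{n+1}-\bar x\|\le C\|x_n-\bar x\|^2$ for some $C$ and all large $n$.

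### 2.1. Preliminary results about multiobjective optimization

Vector inequalities are componentwise. A point $x$ is a *local Pareto optimum* if no nearby $y$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. It is a *local weak Pareto optimum* if no nearby $y$ satisfies $F(y)<F(x)$. In either case $x$ is *critical*, that is, $\nabla F_\lambda(x)=0$ for some $\lambda\in\mathbf\Delta_m$.

**Definition 2.1.** For $x\in U$ and $\varepsilon\in[0,+\infty]$, let

$$\Lambda(x,\varepsilon):=\{\lambda\in\mathbf\Delta_m:\|\nabla F_\lambda(x)\|\le\varepsilon\},$$

$$K(x,\varepsilon):=\{d\in\mathbb R^l:\|d\|=1,\ \nabla F_j(x)^Td\le\varepsilon\text{ for all }j\},$$

$$\mu(x,\varepsilon):=\inf\{d^T\nabla^2F_\lambda(x)d:\lambda\in\Lambda(x,\varepsilon),\ d\in K(x,\varepsilon)\},$$

with $\inf\emptyset=+\infty$. A critical point $x$ is *nondegenerate* if $\mu(x,0)>0$, and *degenerate* otherwise.

The function $\mu(x,\cdot)$ is nonincreasing, and (1.3) says exactly that $\mu(x_0,+\infty)\ge1/a$. A sum of nonpositive terms vanishes only if each term does, so

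$$\lambda\in\Lambda(x,0),\quad d\in K(x,0),\quad\lambda_j>0\quad\Longrightarrow\quad\nabla F_j(x)^Td=0.\tag{2.1}$$

**Lemma 2.2.** *Let $x$ be a nondegenerate critical point. Then $\mu(x,\varepsilon)>0$ for some $\varepsilon>0$, and $x$ is a local Pareto optimum.*

*Proof.* If $\mu(x,1/k)\le0$ for all $k$, then the minimizing pairs accumulate at a pair in $\Lambda(x,0)\times K(x,0)$ with nonpositive value. This contradicts nondegeneracy.

Next suppose that $y_k\to x$, $y_k\ne x$ and $F(y_k)\le F(x)$. Along a subsequence, $(y_k-x)/\|y_k-x\|\to d\in K(x,0)$. For $\lambda\in\Lambda(x,0)$ we obtain

$$0\ge F_\lambda(y_k)-F_\lambda(x)=\tfrac12\|y_k-x\|^2\big(d^T\nabla^2F_\lambda(x)d+o(1)\big),$$

which is again a contradiction. □

Put

$$q_j(x,s):=\nabla F_j(x)^Ts+\tfrac12s^T\nabla^2F_j(x)s,\qquad q_\lambda:=\sum_j\lambda_jq_j,\qquad\Phi:=\max_jq_j.$$

Thus $q_\lambda\le\Phi$ for every $\lambda\in\mathbf\Delta_m$.

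**Definition 2.3.** Let $\delta\in(0,+\infty]$. A vector $s$ is a *$\delta$-step* at $x$ if $\|s\|\le\delta$, $\Phi(x,s)\le0$, and there are $\lambda\in\mathbf\Delta_m$ and $\nu\ge0$ such that

$$\nabla F_\lambda(x)+\nabla^2F_\lambda(x)s+\nu s=0,\qquad q_\lambda(x,s)=\Phi(x,s),\qquad\nu=0\ \text{ if }\|s\|<\delta.\tag{2.2}$$

If (2.2) holds with $\nu=0$, then $s$ is a *Newton step* with *multiplier* $\lambda$.

These are the KKT conditions for minimizing $\Phi(x,\cdot)$ on $\mathbf B[0,\delta]$. For finite $\delta$, a global minimizer is a $\delta$-step, so one always exists. Global minimization is not required, however. Steps of this kind are used in [1] and, in approximate form, in [9].

A Newton step with multiplier $\lambda$ satisfies

$$\Phi(x,s)=-\tfrac12s^T\nabla^2F_\lambda(x)s.\tag{2.3}$$

If $\nabla^2F_\lambda(x)$ is positive definite, then $s$ is the unique minimizer of $q_\lambda(x,\cdot)$, and hence the unique solution of (1.2). In particular, when all Hessians at $x$ are positive definite, the solution of (1.2) is the only $\infty$-step.

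### 2.2. Preliminary results about majorizing function

Let $L:[0,R)\to(0,+\infty)$ be nondecreasing, and let $a>0$ satisfy $a\int_0^RL(u)\,du>1$. As in [15, 16], define $r_a\in(0,R)$ and $b_a\in(0,r_a)$ by

$$a\int_0^{r_a}L(u)\,du=1,\qquad b_a:=a\int_0^{r_a}L(u)u\,du.$$

For $0<\beta\le b_a$, put

$$h(t):=\beta-t+a\int_0^tL(u)(t-u)\,du,\qquad p(t):=-h'(t)=1-a\int_0^tL(u)\,du.$$

The function $h$ is strictly convex and decreases on $[0,r_a]$ to $h(r_a)=\beta-b_a$. It therefore has a unique zero $r_a^*\in(0,r_a]$, and $p(r_a^*)>0$ if and only if $\beta<b_a$. The Newton sequence

$$t_0:=0,\qquad\beta_n:=h(t_n)/p(t_n),\qquad t_{n+1}:=t_n+\beta_n$$

increases strictly to $r_a^*$. We have $\beta_0=\beta$, and Taylor's formula gives

$$h(t_{n+1})=\int_{t_n}^{t_{n+1}}\big(p(t_n)-p(u)\big)\,du=a\beta_n^2\int_0^1L(t_n+v\beta_n)(1-v)\,dv.\tag{2.4}$$

Halving estimates like (ii) below are familiar in majorant theory; cf. [6].

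**Lemma 2.4.** *For every $n\ge0$ the following hold.*

(i) *$p(t_{n+1})\ge p(t_n)/2$.*

(ii) *$\beta_{n+1}\le\beta_n/2$ and $r_a^*-t_{n+1}\le\beta_n$, with strict inequalities if $\beta<b_a$. In particular, $r_a^*\le2\beta$.*

*Proof.* Since $L$ is nondecreasing and $p'=-aL$ almost everywhere, for $t\in[0,r_a^*]$ we have

$$2aL(t)h(t)=2aL(t)\int_t^{r_a^*}p(u)\,du\le2\int_t^{r_a^*}aL(u)p(u)\,du=p(t)^2-p(r_a^*)^2.\tag{2.5}$$

By (2.4) and (2.5),

$$\big(p(t_n)-p(t_{n+1})\big)^2=2\int_{t_n}^{t_{n+1}}\big(p(t_n)-p(u)\big)aL(u)\,du\le2aL(t_{n+1})h(t_{n+1})\le p(t_{n+1})^2.$$

This proves (i).

The map $N(t):=t+h(t)/p(t)$ is locally Lipschitz on $[0,r_a^*)$. By (2.5) and $p\le1$, its derivative satisfies $N'=aLh/p^2\le\frac12(1-p(r_a^*)^2)$ almost everywhere. Hence

$$\beta_{n+1}=N(t_{n+1})-N(t_n)\le\tfrac12\big(1-p(r_a^*)^2\big)\beta_n.$$

Summing a geometric series completes the proof of (ii). □

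## 3. Convergence analysis of the extended Newton method

We analyze the following method.

**Algorithm 3.1.**

Step 1. Choose $x_0\in U$ and $\delta\in(0,+\infty]$, and set $n:=0$.

Step 2. Compute any $\delta$-step $s_n$ at $x_n$.

Step 3. Set $x_{n+1}:=x_n+s_n$ and $n:=n+1$, and return to Step 2.

**Definition 3.1** ([15, 16]). $\mathrm D^2F$ satisfies the *$L$-average Lipschitz condition* on $\mathbf B(x,r)\subseteq U$ if, for all $j$ and all $y,z$ with $\|y-x\|+\|z-y\|<r$,

$$\|\nabla^2F_j(z)-\nabla^2F_j(y)\|\le\int_{\|y-x\|}^{\|y-x\|+\|z-y\|}L(u)\,du.$$

Let $0<r\le r_a$. We say that $F$ satisfies assumption (3.1) for $(x;a,r,\delta)$ and $L$ if there is $M>0$ such that

$$\begin{aligned}&\bullet\ \ \mathrm D^2F\text{ satisfies the }L\text{-average Lipschitz condition on }\mathbf B(x,r)\subseteq U;\\&\bullet\ \ \|\nabla^2F_j(y)\|\le M\text{ for all }j\text{ and all }y\in\mathbf B(x,r);\\&\bullet\ \ \mu(x,\varepsilon)\ge1/a,\text{ where }\varepsilon:=M(r+\delta).\end{aligned}\tag{3.1}$$

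**Remark 3.1.** The first condition implies the second with $M=\max_j\|\nabla^2F_j(x)\|+1/a$. For $\delta=+\infty$, the third condition is (1.3) at $x$, and we recover the hypotheses of [15]. For finite $\delta$ it is weaker.

The next lemma replaces the inversion of weighted Hessians in [15].

**Lemma 3.2.** *Suppose that (3.1) holds for $(x_0;a,r,\delta)$ and $L$, and let $\|x-x_0\|\le t<r$. Then a $\delta$-step at $x$ exists. For every such step $s$ and every $\lambda\in\Lambda(x_0,\varepsilon)$, the following hold.*

(i) *If $s\ne0$, then $s/\|s\|\in K(x_0,\varepsilon)$. Moreover, $s^T\nabla^2F_\lambda(x)s\ge a^{-1}p(t)\|s\|^2$.*

(ii) *If $s$ is a Newton step, then each of its multipliers lies in $\Lambda(x_0,\varepsilon)$, and*

$$\Phi(x,s)\le-\frac{p(t)}{2a}\|s\|^2.$$

(iii) *$\|s\|\le2a\|\nabla F_\lambda(x)\|/p(t)$. If $s$ is a Newton step, the factor $2$ can be omitted.*

*Proof.* By (3.1), for all $j$,

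$$\|\nabla F_j(x)-\nabla F_j(x_0)\|\le Mt,\qquad\|\nabla^2F_j(x)-\nabla^2F_j(x_0)\|\le\frac{1-p(t)}a.\tag{3.2}$$

If $\delta=+\infty$, it follows that all Hessians at $x$ are positive definite. Thus a $\delta$-step exists for every value of $\delta$.

(i) Let $s\ne0$ and $d:=s/\|s\|$. The inequality $q_j(x,s)\le0$ gives $\nabla F_j(x)^Td\le M\delta/2$. By (3.2), $\nabla F_j(x_0)^Td\le\varepsilon$ for all $j$, so $d\in K(x_0,\varepsilon)$. Hence $d^T\nabla^2F_\lambda(x_0)d\ge1/a$, and the second estimate in (3.2) gives the claim.

(ii) A multiplier $\lambda'$ of $s$ satisfies $\|\nabla F_{\lambda'}(x)\|=\|\nabla^2F_{\lambda'}(x)s\|\le M\delta$. Thus $\lambda'\in\Lambda(x_0,\varepsilon)$ by (3.2). Now apply (2.3) and (i) to $\lambda'$.

(iii) By (i),

$$-\|\nabla F_\lambda(x)\|\|s\|+\frac{p(t)}{2a}\|s\|^2\le q_\lambda(x,s)\le\Phi(x,s).$$

The first bound follows from $\Phi(x,s)\le0$, and the second from (ii). □

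### 3.1. Convergence criterion

We can now prove the main theorem.

**Theorem 3.3.** *Let $0<\beta\le b_a$ and $\beta<\delta\le+\infty$. Suppose that $F$ satisfies (3.1) for $(x_0;a,r,\delta)$ and $L$, with some $r\in[r_a^*,r_a]$. Let the first step of Algorithm 3.1 satisfy $\|s_0\|\le\beta$. Then the following hold for every choice of the later steps.*

(i) *The sequence $\{x_n\}$ is well defined, remains in $\mathbf B(x_0,r_a^*)$ and converges to a point $\bar x$. Every $s_n$ is a Newton step, and*

$$\|s_n\|\le t_{n+1}-t_n,\qquad\|x_n-\bar x\|\le r_a^*-t_n\qquad\text{for all }n\ge0.\tag{3.3}$$

(ii) *If $\beta<b_a$, the convergence is quadratic, and*

$$\|x_{n+1}-\bar x\|\le\frac{r_a^*-t_{n+1}}{(2t_{n+1}-t_n-r_a^*)^2}\|x_n-\bar x\|^2\qquad\text{for all }n\ge0.\tag{3.4}$$

(iii) *Suppose that $\bar x\in U$, as is the case when $\mathbf B[x_0,r_a^*]\subseteq U$. Then $\bar x$ is critical. If also $\beta<b_a$, then $\bar x$ is a nondegenerate local Pareto optimum.*

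*Proof.* (i) Write $\omega_n:=\|s_n\|/\beta_n$. Since $\|s_0\|\le\beta<\delta$, the step $s_0$ is a Newton step with $\omega_0\le1$. Suppose that $s_0,\dots,s_k$ are Newton steps with $\omega_0,\dots,\omega_k\le1$. Then

$$\|x_k-x_0\|\le t_k,\qquad\|x_k-x_0\|+\|s_k\|\le t_{k+1}<r_a^*.$$

Let $\lambda$ be a multiplier of $s_k$. By Lemma 3.2(ii), $\lambda\in\Lambda(x_0,\varepsilon)$. By (2.2),

$$\nabla F_\lambda(x_{k+1})=\int_0^1\big(\nabla^2F_\lambda(x_k+vs_k)-\nabla^2F_\lambda(x_k)\big)s_k\,dv.$$

The $L$-average Lipschitz condition, the monotonicity of $L$ and (2.4) give

$$a\|\nabla F_\lambda(x_{k+1})\|\le a\|s_k\|^2\int_0^1L\big(\|x_k-x_0\|+v\|s_k\|\big)(1-v)\,dv\le\omega_k^2\,h(t_{k+1}).\tag{3.5}$$

We apply Lemma 3.2 at $x_{k+1}$ with $t=t_{k+1}$ and this $\lambda$. A $\delta$-step exists, and by Lemma 2.4(ii) every such step $s_{k+1}$ satisfies

$$\|s_{k+1}\|\le2\omega_k^2\beta_{k+1}\le\beta_k\le\beta<\delta.$$

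Thus $s_{k+1}$ is a Newton step. The sharper bound in Lemma 3.2(iii) now applies and yields

$$\omega_{k+1}\le\omega_k^2\le1.\tag{3.6}$$

This completes the induction. Since $\sum_n\beta_n=r_a^*$, the sequence converges and (3.3) follows.

(ii) By (3.6), $\omega_k\le\omega_n^2$ for all $k>n$. Therefore

$$\|x_{n+1}-\bar x\|\le(r_a^*-t_{n+1})\omega_n^2,\qquad\|x_n-\bar x\|\ge\|s_n\|-\|x_{n+1}-\bar x\|\ge(2t_{n+1}-t_n-r_a^*)\omega_n.$$

By Lemma 2.4(ii), $2t_{n+1}-t_n-r_a^*>0$ for every $n$, and (3.4) follows. The same lemma and (2.4) give

$$r_a^*-t_{n+1}\le2\beta_{n+1}\le\frac{aL(r_a^*)}{p(r_a^*)}\beta_n^2.$$

Hence $2t_{n+1}-t_n-r_a^*=\beta_n-O(\beta_n^2)$, and the coefficient in (3.4) is bounded.

(iii) By (3.5), any accumulation point of the multipliers lies in $\Lambda(\bar x,0)$, so $\bar x$ is critical. By continuity, (3.2) holds at $\bar x$ with $t=r_a^*$. It follows that $\Lambda(\bar x,0)\subseteq\Lambda(x_0,\varepsilon)$, that $K(\bar x,0)\subseteq K(x_0,\varepsilon)$, and that $\mu(\bar x,0)\ge p(r_a^*)/a$. This number is positive if $\beta<b_a$, and Lemma 2.2 finishes the proof. □

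Although no line search is performed, the steps decrease all objectives.

**Theorem 3.4.** *Under the hypotheses of Theorem 3.3, let*

$$c:=\min\left\{\frac16,\ \frac{aL(r_a^*)\beta}{3p(r_a^*)}\right\},$$

*where the second entry is $+\infty$ if $p(r_a^*)=0$. Then*

$$F_j(x_{n+1})\le F_j(x_n)+(1-c)\,\Phi(x_n,s_n)\qquad\text{for all }j\text{ and }n.$$

*In particular, the unit step passes the Armijo test $F_j(x_n+s_n)\le F_j(x_n)+\sigma\Phi(x_n,s_n)$ for every $\sigma\le5/6$.*

*Proof.* The function $v\mapsto p(t_n)-p(t_n+v\beta_n)$ is convex and vanishes at $0$. On $[0,1]$ it is therefore at most $v(p(t_n)-p(t_{n+1}))$. By Taylor's formula and (3.3),

$$\begin{aligned}F_j(x_{n+1})-F_j(x_n)-q_j(x_n,s_n)&\le\frac{\|s_n\|^2}a\int_0^1(1-v)\big(p(t_n)-p(t_n+v\beta_n)\big)\,dv\\&\le\frac{p(t_n)-p(t_{n+1})}{6a}\|s_n\|^2\\&\le\frac{p(t_n)-p(t_{n+1})}{3p(t_n)}\,|\Phi(x_n,s_n)|,\end{aligned}$$

where the last inequality is Lemma 3.2(ii). The final coefficient is at most $1/6$ by Lemma 2.4(i). It is also at most the second entry in the definition of $c$, because $p(t_n)-p(t_{n+1})\le aL(r_a^*)\beta$. Since $q_j\le\Phi\le0$, the result follows. □

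**Remark 3.2.** For $\delta=+\infty$, Theorem 3.3 gives the estimates of [15, Theorem 3.4], where (3.4) is asserted only for large $n$. The second entry in $c$ recovers the condition on $\sigma$ in [15, Theorem 3.5]. That condition fails for every $\sigma$ when $\beta$ is close to $b_a$.

**Example 3.1.** Take $l=m=1$, $x_0=0$, $a=1$ and $L\equiv1$, so that $b_a=1/2$.

The function $F(x)=-\beta x+\frac12x^2-\frac16x^3$ has no critical point if $\beta>1/2$. Thus the threshold cannot be raised. For $\beta=1/2$ the iterates tend to the inflection point $1$. Hence local optimality of the limit does require $\beta<b_a$, also in [15, Theorem 3.4].

For $F(x)=-\frac12x+\frac12x^2+\frac16x^3$, we have $s_0=\frac12$, $\Phi(0,s_0)=-\frac18$ and $F(s_0)-F(0)=-\frac5{48}$. Thus $5/6$ cannot be raised.

### 3.2. Estimation of convergence radius

We move the center of the ball as in [15, Proposition 3.6], but estimate the first step differently.

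**Theorem 3.5.** *Let $x^*$ be critical, and let $\lambda^*\in\Lambda(x^*,0)$. Suppose that (3.1) holds for $(x^*;a,r_a,\delta)$ and $L$, where $2r_a\le\delta\le+\infty$. Put*

$$H:=\nabla^2F_{\lambda^*}(x^*),\qquad\kappa:=a\|H\|,\qquad\chi:=\begin{cases}\sqrt\kappa&\text{if }H\succeq0,\\ \kappa&\text{otherwise.}\end{cases}$$

*If $\|x_0-x^*\|<b_a/(1+\chi)$, then every sequence generated by Algorithm 3.1 converges quadratically to a nondegenerate local Pareto optimum. All its steps pass the Armijo test for $\sigma\le5/6$.*

*Proof.* Put

$$\rho:=\|x_0-x^*\|,\qquad\bar p:=p(\rho)\in(0,1],\qquad w:=a\int_0^\rho L(u)(\rho-u)\,du,$$

and let $\bar a:=a/\bar p$ and $\bar L:=L(\rho+\cdot)$. Direct integration shows that the constants of Section 2.2 for $(\bar a,\bar L)$ are

$$\bar r=r_a-\rho,\qquad\bar b=(b_a-\rho+w)/\bar p.$$

Since $L$ is nondecreasing, $\mathrm D^2F$ satisfies the $\bar L$-average Lipschitz condition on $\mathbf B(x_0,\bar r)$. Let $\bar\varepsilon:=M(\bar r+\delta)$. By (3.2) with center $x^*$,

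$$\Lambda(x_0,\bar\varepsilon)\subseteq\Lambda(x^*,\varepsilon),\qquad K(x_0,\bar\varepsilon)\subseteq K(x^*,\varepsilon),\qquad\mu(x_0,\bar\varepsilon)\ge1/\bar a.$$

Hence (3.1) holds for $(x_0;\bar a,\bar r,\delta)$ and $\bar L$. The hypothesis on $\rho$ is equivalent to

$$\bar\beta:=(\chi\rho+w)/\bar p<\bar b.$$

We claim that $\|s_0\|\le\bar\beta$. Assume that $s_0\ne0$, and put $d:=s_0/\|s_0\|$. By Lemma 3.2(i) with center $x^*$, we have $d\in K(x^*,\varepsilon)$, so $z:=a\,d^THd\ge1$. Let $y:=(1+z)/2\ge\sqrt z\ge1$. If $H\succeq0$, then $a^2\|Hd\|^2\le\kappa z$, and in general $a\|Hd\|\le\kappa$. In both cases $a\|Hd\|\le\chi y$.

Since $\nabla F_{\lambda^*}(x^*)=0$, we have $a\|\nabla F_{\lambda^*}(x_0)-H(x_0-x^*)\|\le w$. Consequently,

$$-a\nabla F_{\lambda^*}(x_0)^Td\le\chi\rho y+w\le y\bar p\bar\beta,\qquad a\,d^T\nabla^2F_{\lambda^*}(x_0)d\ge z-1+\bar p.$$

It follows that

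$$a\Phi(x_0,s_0)\ge aq_{\lambda^*}(x_0,s_0)\ge-y\bar p\bar\beta\|s_0\|+\big(y-1+\tfrac12\bar p\big)\|s_0\|^2.\tag{3.7}$$

Note that $y-1+\bar p\ge y\bar p$. Since $\Phi(x_0,s_0)\le0$, inequality (3.7) gives $\|s_0\|\le2\bar\beta<2r_a\le\delta$. Thus $s_0$ is a Newton step, and $a\Phi(x_0,s_0)\le-\frac12\bar p\|s_0\|^2$ by Lemma 3.2(ii). Inserting this in (3.7) gives $(y-1+\bar p)\|s_0\|\le y\bar p\bar\beta$, which proves the claim.

Now apply Theorems 3.3 and 3.4 with $(\bar a,\bar L)$ and any $\beta\in(\bar\beta,\bar b)$. The limit lies in $\mathbf B(x_0,\bar r)\subseteq U$. □

Under the hypotheses of [15, Theorem 3.7], $H$ is positive definite and $1\le\kappa\le a\xi^*$, where $\xi^*:=\max_j\|\nabla^2F_j(x^*)\|$. The radius obtained there is $b_a/(1+a\xi^*)$. The next example shows that the square root cannot be replaced by a smaller power.

**Example 3.2.** For $\kappa>1$, define on $\mathbb R^2$

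$$F_1(u,v):=\tfrac\kappa2u^2+\tfrac12v^2-\tfrac16v^3,\qquad F_2(u,v):=\tfrac12u^2+\tfrac12v^2-\tfrac16v^3-3v.$$

Theorem 3.5 applies at $x^*=0$ with $a=1$, $L\equiv1$ and $\delta=+\infty$. It gives the radius $1/(2+2\sqrt\kappa)$.

Let $x_0=(\rho,0)$ with $\rho:=\sqrt{18/(\kappa-1)}$. The minimizer $(-\rho,3)$ of $q_2(x_0,\cdot)$ satisfies $q_1=q_2$, so it solves (1.2). Thus $x_1=(0,3)$, where the gradients are $(0,-\frac32)$ and $(0,-\frac92)$. By (2.2) and (2.3), a Newton step at $x_1$ would have the form $(0,\tau)$ with $\tau\ne0$ and value $\Phi=\tau^2>0$. This is impossible, so the method breaks down at $x_1$.

### 3.3. Necessity of the curvature condition

Fix a critical point $x^*$. An *$\eta$-perturbation* of $F$ is a map $G=F+Q$, where each $Q_j$ is a polynomial of degree at most two with $\|\nabla Q_j(x^*)\|\le\eta$ and $\|\nabla^2Q_j\|\le\eta$.

**Proposition 3.6.** *Let $x^*$ be nondegenerate, and let $\mathrm D^2F$ be Lipschitz near $x^*$. There are constants $a,L,C,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $\eta>0$ be sufficiently small, depending on $\delta$. Then, for every $\eta$-perturbation $G$, every $x_0\in\mathbf B(x^*,\eta)$ and every $\delta$-step $s_0$ for $G$ at $x_0$, the hypotheses of Theorem 3.3 hold for $G$ with*

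$$\beta=C\eta<b_a\qquad\text{and}\qquad r=\delta>2\beta.$$

*Proof.* By Lemma 2.2, choose $a,\varepsilon_0>0$ with $\mu(x^*,\varepsilon_0)\ge2/a$. Choose $L>0$, $M\ge1$ and $\delta_0$ such that the Hessians of $F$ are $L$-Lipschitz and bounded by $M-1$ on $\mathbf B(x^*,2\delta_0)\subseteq U$, and such that

$$\delta_0\le\min\{1,\ 1/(aL),\ \varepsilon_0/(4M)\}.$$

Let $\eta\le\min\{\delta,1/(a(L+1))\}$. The Hessians of $G$ are $L$-Lipschitz and bounded by $M$ on $\mathbf B(x_0,\delta)$. Moreover,

$$\|\nabla G_j(x_0)-\nabla F_j(x^*)\|\le(M+1)\eta\le2M\delta\le\varepsilon_0/2,\qquad\|\nabla^2G_j(x_0)-\nabla^2F_j(x^*)\|\le1/a.$$

Indicate the sets belonging to $G$ by a subscript. We obtain $\Lambda_G(x_0,2M\delta)\subseteq\Lambda(x^*,\varepsilon_0)$ and $K_G(x_0,2M\delta)\subseteq K(x^*,\varepsilon_0)$. Hence $\mu_G(x_0,2M\delta)\ge1/a$, and $G$ satisfies (3.1) for $(x_0;a,\delta,\delta)$.

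Any $\lambda^*\in\Lambda(x^*,0)$ satisfies $\|\nabla G_{\lambda^*}(x_0)\|\le(M+1)\eta$, so it belongs to $\Lambda_G(x_0,2M\delta)$. By Lemma 3.2(iii), $\|s_0\|\le C\eta=:\beta$ with $C:=2a(M+1)$. If $2C\eta<\delta$, then $\beta<1/(2aL)=b_a$ and $r_a^*\le2\beta<\delta\le r_a$. □

**Theorem 3.7.** *Let $x^*$ be critical, and let $\mathrm D^2F$ be Lipschitz near $x^*$. The following are equivalent.*

(i) *$x^*$ is nondegenerate.*

(ii) *For every sufficiently small $\delta>0$ there is $\eta>0$ such that, for every $\eta$-perturbation $G$ and every $x_0\in\mathbf B(x^*,\eta)$, each sequence generated by Algorithm 3.1 for $G$ converges quadratically to a local Pareto optimum of $G$.*

(iii) *There is $\eta>0$ such that $x^*$ is a local weak Pareto optimum of every $\eta$-perturbation for which it is critical.*

*Proof.* Proposition 3.6 and Theorem 3.3 show that (i) implies (ii). At a critical point, $s=0$ is a $\delta$-step. Applying (ii) to the constant sequence gives (iii).

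Suppose now that (i) fails. Assume that $x^*=0$, and write $g_j:=\nabla F_j(0)$ and $H_j:=\nabla^2F_j(0)$. There are $d\in K(0,0)$ and $\lambda\in\Lambda(0,0)$ with $\sum_j\lambda_jd^TH_jd\le0$. This expression is linear in $\lambda$, so we may take $\lambda$ to be a vertex of the polytope $\Lambda(0,0)$. Let $J:=\{j:\lambda_j>0\}$.

The vectors $(g_j,1)$, $j\in J$, are linearly independent. Indeed, a dependence would allow $\lambda$ to move in two opposite directions within $\Lambda(0,0)$. Hence there are $w\in\mathbb R^l$ and $c\in\mathbb R$ with

$$g_j^Tw+\tfrac12d^TH_jd=c\qquad\text{for all }j\in J.$$

Averaging with the weights $\lambda_j$ shows that $c\le0$. Given $\eta>0$, define

$$G_j(x):=F_j(x)-\tfrac\eta2\|x\|^2\quad(j\in J),\qquad G_j(x):=F_j(x)-\eta\,d^Tx\quad(j\notin J).$$

Then $G$ is an $\eta$-perturbation and $\nabla G_\lambda(0)=0$. By (2.1), as $t\downarrow0$,

$$G_j(td+t^2w)-G_j(0)\le\begin{cases}(c-\eta/2)t^2+o(t^2)&\text{if }j\in J,\\-\eta t+O(t^2)&\text{if }j\notin J.\end{cases}$$

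All these quantities are negative for small $t>0$. Thus (iii) fails. □

The necessity in Theorem 3.7 concerns optimality of the limit, and it uses the fact that the method may stop at a critical point. For convex problems every critical point is weakly optimal, so the issue there is the rate.

**Proposition 3.8.** *Let $x^*$ be a degenerate critical point with $\nabla^2F_j(x^*)\succeq0$ for all $j$, and let $\eta>0$. There is a polynomial map $G$ with strictly convex components, whose gradients and Hessians at $x^*$ are within $\eta$ of those of $F$, with the following property. From suitable initial points arbitrarily near $x^*$, the method (1.2) for $G$ converges to $x^*$ linearly with exact ratio $2/3$.*

*Proof.* Keep the notation of the preceding proof. For $j\in J$ we have $g_j^Td=0$ and, by semidefiniteness, $H_jd=0$. Let $P:=I-dd^T$. Put $\eta_j:=0$ for $j\in J$ and $\eta_j:=\eta$ otherwise, and define

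$$G_j(x):=g_j^Tx+\tfrac12x^T(H_j+\eta P)x+(d^Tx)^4-\eta_jd^Tx.$$

At $x=-td$ with $t>0$, all Hessians of $G$ are positive definite. The vector $s:=td/3$ satisfies $\nabla G_\lambda(x)+\nabla^2G_\lambda(x)s=0$. Its model values are $-\frac23t^4$ for $j\in J$, and at most $-\eta t/3+O(t^2)$ for $j\notin J$. For small $t$ it is therefore the Newton step, with multiplier $\lambda$. Hence $x_n=-(2/3)^ntd$. □

## 4. Applications

### 4.1. Theorems under the classical Lipschitz condition and the γ-condition

Apart from a smoothness constant, the following criterion uses only data at $x_0$.

**Theorem 4.1.** *Let $a,\beta>0$ and $\xi:=\max_j\|\nabla^2F_j(x_0)\|$. Run Algorithm 3.1 with $\delta=2\beta$, and suppose that*

$$\|s_0\|\le\beta\qquad\text{and}\qquad\mu\big(x_0,\,4\beta(\xi+1/a)\big)\ge1/a.$$

*Assume one of the following, with $r_a^*$ formed from the indicated function $L$ and with $\mathbf B[x_0,r_a^*]\subseteq U$.*

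(i) *$L$ is a constant, $2aL\beta<1$, and the Hessians are $L$-Lipschitz on $\mathbf B(x_0,r_a^*)$.*

(ii) *$L(u)=2\gamma/(1-\gamma u)^3$ with $\gamma>0$ and $\gamma\beta<1+2a-2\sqrt{a(1+a)}$, the map $F$ is $C^3$, and $\|\nabla^3F_j(x)\|\le L(\|x-x_0\|)$ on $\mathbf B(x_0,r_a^*)$ for all $j$.*

*Then $\{x_n\}$ converges quadratically to a local Pareto optimum, and (3.3) and (3.4) hold.*

*Proof.* In both cases the $L$-average Lipschitz condition holds, and the stated bound on $\beta$ is $\beta<b_a$; see [15, Section 4]. Take $r=r_a^*$ and $M=\xi+1/a$. Since $r_a^*\le2\beta$, we have $\varepsilon\le4\beta(\xi+1/a)$, and Theorem 3.3 applies. □

**Example 4.1.** Let

$$F_{1,2}(u,v):=\pm10u-\tfrac12u^2-\tfrac25v+\tfrac12v^2-\tfrac16v^3.$$

Every weighted Hessian equals $\operatorname{diag}(-1,1-v)$, and (1.2) is unbounded below at every point.

Take $x_0=0$, $\delta=1/2$, $a=6/5$, $L\equiv1$ and $\beta=2/5<b_a=5/12$. The minimizer of $\Phi(0,\cdot)$ on $\mathbf B[0,\delta]$ is $s_0=(0,2/5)$. With $r=r_a^*=2/3$ and $M=5/3$ we have $\varepsilon<2$. Each $d\in K(0,\varepsilon)$ satisfies $|d_1|\le0.24$, so

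$$\mu(0,\varepsilon)\ge1-2(0.24)^2>1/a.$$

Thus Theorem 3.3 certifies quadratic convergence to a local Pareto optimum.

### 4.2. Global convergence

With indefinite Hessians, a step need not be a descent direction. We therefore backtrack on the radius, as in trust-region methods [3], and add a cubic descent test, as in [2].

Let $g(x)$ be the element of least norm in the convex hull of the gradients $\nabla F_j(x)$. The function $\|g(\cdot)\|$ is continuous. At a noncritical point, $v(x):=-g(x)/\|g(x)\|$ satisfies $\nabla F_j(x)^Tv(x)\le-\|g(x)\|$ for all $j$.

**Algorithm 4.1.**

Step 1. Choose $x_0\in U$ and $\sigma\in(0,1)$, and set $n:=0$.

Step 2. If $x_n$ is critical, stop.

Step 3. For $\delta=1,\frac12,\frac14,\dots$, compute a $\delta$-step $s$ at $x_n$ with $\Phi(x_n,s)\le\min_{0\le t\le\delta}\Phi(x_n,tv(x_n))$, until $x_n+s\in U$ and

$$F_j(x_n+s)\le F_j(x_n)+\sigma\min\{\Phi(x_n,s),-\|s\|^3\}\qquad\text{for all }j.\tag{4.1}$$

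Step 4. Set $s_n:=s$, $x_{n+1}:=x_n+s_n$ and $n:=n+1$, and return to Step 2.

A global minimizer of $\Phi(x_n,\cdot)$ on $\mathbf B[0,\delta]$ is always an admissible trial step.

**Theorem 4.2.** *Algorithm 4.1 is well defined. If it does not stop, then every accumulation point $x^*\in U$ of $\{x_n\}$ is critical. If such a point is nondegenerate and $\mathrm D^2F$ is Lipschitz near it, then $x^*$ is a local Pareto optimum and the whole sequence converges to it quadratically.*

*Proof.* Let $x\in U$ be noncritical. On a ball around $x$, we have $\|g\|\ge\zeta>0$ and the Hessians are bounded by some $M$. For $x_n$ in a smaller ball $V$ around $x$ and for small $\delta$, every trial step satisfies

$$\Phi(x_n,s)\le-\zeta\delta/2,\qquad F_j(x_n+s)-F_j(x_n)\le\Phi(x_n,s)+M\delta^2.$$

Hence (4.1) holds at some fixed dyadic radius $\delta_1$ for all $x_n\in V$, and Step 3 terminates. The accepted radius is at least $\delta_1$. So every objective decreases by at least $\sigma\zeta\delta_1/2$ whenever $x_n\in V$.

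If $x^*\in U$ is an accumulation point, then $F_j(x_n)\downarrow F_j(x^*)$. The uniform decrease just proved shows that $x^*$ is critical. Also, $s_n\to0$ by (4.1).

Now let $x^*$ be nondegenerate, with Lipschitz Hessians nearby. Apply Proposition 3.6 with $G=F$ and a dyadic radius $\hat\delta\le\delta_0$. For small $\eta_1$, every $\hat\delta$-step $s$ at a point $x\in\mathbf B(x^*,\eta_1)$ is a Newton step with $\|s\|\le C\eta_1$. By Lemma 3.2(ii) and Taylor's formula,

$$\Phi(x,s)\le-\frac{\|s\|^2}{2a},\qquad F_j(x+s)-F_j(x)\le\Phi(x,s)+\frac L6\|s\|^3.$$

After decreasing $\eta_1$, every such step passes (4.1). Thus the accepted radius is at least $\hat\delta$ whenever $x_n\in\mathbf B(x^*,\eta_1)$.

Put $\eta_2:=\eta_1/(1+2C)$. Choose $N$ such that $x_N\in\mathbf B(x^*,\eta_2)$ and $\|s_n\|<\hat\delta$ for all $n\ge N$. If $n\ge N$ and $x_n\in\mathbf B(x^*,\eta_1)$, then $s_n$ is shorter than the accepted radius. It is therefore a Newton step, and hence a $\hat\delta$-step.

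By Proposition 3.6 and Theorem 3.3, every sequence of $\hat\delta$-steps starting from $x_N$ remains in $\mathbf B(x_N,2C\eta_2)\subseteq\mathbf B(x^*,\eta_1)$. By induction, $\{x_n\}_{n\ge N}$ is such a sequence. It converges quadratically to a local Pareto optimum, which must be $x^*$. □

**Corollary 4.3.** *Let $U=\mathbb R^l$, let $\mathrm D^2F$ be locally Lipschitz, and let $\{x:F(x)\le F(x_0)\}$ be bounded. Suppose that, for all $j$ and $x$,*

$$d\ne0,\quad\nabla F_j(x)^Td=0\quad\Longrightarrow\quad d^T\nabla^2F_j(x)d>0.\tag{4.2}$$

*Then Algorithm 4.1 stops at a local Pareto optimum or converges quadratically to one.*

*Proof.* The iterates are bounded. By (2.1) and (4.2), every critical point is nondegenerate. Apply Lemma 2.2 and Theorem 4.2. □

**Example 4.2.** The Fonseca–Fleming problem [8] has objectives $F_{1,2}(x)=1-\exp(-\|x\mp e\|^2)$, where $\|e\|=1$. With $y=x\mp e$, the gradients are $2\exp(-\|y\|^2)y$ and the Hessians are $\exp(-\|y\|^2)(2I-4yy^T)$.

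Positive definiteness requires $\|y\|^2<1/2$, which cannot hold for both objectives at the same point. So (1.3) holds nowhere. On the other hand, (4.2) holds and the level sets are bounded. Corollary 4.3 therefore applies from every initial point.

### 4.3. Generic bi-objective problems

The last result indicates how often the new hypothesis is met. It is in the spirit of Wan's study of generic pairs of functions [14]. We give a direct proof that uses only linear perturbations.

**Proposition 4.4.** *Let $F\in C^3(U,\mathbb R^2)$. For almost every $A=(A_1,A_2)\in\mathbb R^{2l}$, every local weak Pareto optimum of the map $G$ given by $G_j(x):=F_j(x)+A_j^Tx$ is nondegenerate. Thus statement (ii) of Theorem 3.7 holds at each of them.*

*Proof.* For $t\in(0,1)$, write

$$H=H(x,t):=t\nabla^2F_1(x)+(1-t)\nabla^2F_2(x),\qquad D:=\nabla^2F_1(x)-\nabla^2F_2(x).$$

Define the $C^2$ map

$$\Psi(x,t,g):=\big((1-t)g-\nabla F_1(x),\ -tg-\nabla F_2(x)\big)$$

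from $U\times(0,1)\times\mathbb R^l$ to $\mathbb R^{2l}$. The set $S:=\{(x,t,d):d^THd=0,\ Hd\ne0\}$ is a $C^1$ manifold of dimension $2l$. On it define the $C^1$ map $\Psi_1(x,t,d):=\Psi(x,t,Hd)$.

By Sard's theorem, almost every $A$ is a regular value of both $\Psi$ and $\Psi_1$, and makes $G_1$ and $G_2$ Morse functions. Almost every $A$ also avoids the null set $\{(-\nabla F_1(x),-\nabla F_2(x)):x\in U\}$. Fix such an $A$, and let $x$ be a local weak Pareto optimum of $G$. Then $g:=\nabla G_1(x)-\nabla G_2(x)\ne0$, and there is a unique weight $\lambda=(t,1-t)$ with $\nabla G_\lambda(x)=0$.

If $t=1$, optimality gives $d^T\nabla^2G_1(x)d\ge0$ whenever $\nabla G_2(x)^Td<0$, and hence for all $d$. Since $G_1$ is Morse, its Hessian at $x$ is positive definite, so $x$ is nondegenerate. The case $t=0$ is symmetric.

Let $0<t<1$. Then $\Psi(x,t,g)=A$, and the directions to be tested are the unit vectors in $g^\perp$. For $d\in g^\perp$, take a $C^3$ curve $c$ in the level set of $G_1-G_2$ with $c(0)=x$ and $c'(0)=d$. Both objectives change by the same amount along $c$, so $\phi:=G_\lambda\circ c$ has a local minimum at $0$. Put $T:=\nabla^3G_\lambda(x)$. We have

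$$\phi''(0)=d^THd,\qquad\phi'''(0)=T[d,d,d]+3d^THc''(0),\qquad g^Tc''(0)=-d^TDd.$$

In particular, $H$ is positive semidefinite on $g^\perp$.

Suppose that $d^THd=0$ for some nonzero $d\in g^\perp$. Then $Hd$ is a multiple of $g$. No $y\ne0$ satisfies both $Hy=0$ and $g^Ty=0$, since $(ty,(1-t)y)$ would be orthogonal to the range of $\mathrm D\Psi(x,t,g)$. We may therefore rescale $d$ so that $Hd=g$. Moreover, $H$ is invertible, because $Hy=0$ implies $g^Ty=d^THy=0$. Since $\phi''(0)=0$, minimality forces $\phi'''(0)=0$, that is,

$$T[d,d,d]=3d^TDd.$$

Let $e:=H^{-1}(2Dd-T[d,d])$, and differentiate at $(x,t,d)\in S$ in the direction $(d,-1,e)$. The derivative of $Hd$ is $T[d,d]-Dd+He=Dd$. The derivative of $d^THd$ is

$$d^THe+d^TDd=3d^TDd-T[d,d,d]=0,$$

so this direction is tangent to $S$. The derivative of $\Psi_1$ is $(g-Hd,\,g-Hd)=0$. This contradicts the regularity of $A$ for $\Psi_1$. Hence $H$ is positive definite on $g^\perp$, and $x$ is nondegenerate. □
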